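# Counting Support Changes in Dual ADMM: A Corrected and Sharper Convergence Theorem for Multi-Objective One-Shot Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual ADMM, the first stage of Multi-Objective One-Shot Pruning (MOSP), computes a sparse primary model and a sparser core nested inside it. Its published theorem bounds all steps and feasibility residuals by $C/\rho_t$, where $\rho_t$ is the penalty and $C$ depends only on the data and on $\tau=\sum_t1/\rho_t<\infty$. We show on three weights that no such constant exists. We then prove a replacement with stronger conclusions, for unstructured sparsity and nondecreasing penalties with $\tau<\infty$. Without any nondegeneracy assumption, the primary support changes $N\le A_n(1+L\tau)$ times, where $L$ is the Hessian norm and $A_n=2^{O(n^5)}$ depends only on the number $n$ of weights. Outside $2N+3$ iterations, the bound $C/\rho_t$ holds with a constant growing like $\sqrt{L\tau}$ instead of exponentially. For geometric penalties, both feasibility residuals improve to $O(1/\rho_t^2)$. If the Hessian is positive definite and the penalty reaches $2L$, then $N$ is bounded and the method converges even when $\tau=\infty$.

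## 1 Introduction

One-shot pruning compresses a language model layer by layer, without retraining. ALPS [2] solves each layer's problem by ADMM with a growing penalty. Chen et al. [1] adapt it to several objectives by running two such iterations together. The first selects a primary support, and the second selects a core among the primary weights.

The constraint set of the core therefore moves. When the primary iteration drops a weight, the core must drop it too, however large its own copy is. The analysis in [1] overlooks this effect, and its estimate fails because of it. A valid estimate requires control of how often the primary support changes. This is delicate: the effective step size $1/\rho_t$ tends to zero, so arbitrarily small weights can keep exchanging places at almost no cost in the objective.

This paper bounds the number of these changes. Our contributions, all for unstructured sparsity and nondecreasing penalties, are the following.

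- We disprove the estimate in Theorem 1 of [1], with the stated dependence of its constant (Proposition 1).
- For $\tau<\infty$, we bound the number of primary support changes independently of the weights. We then obtain the $C/\rho_t$ estimate outside a bounded number of iterations, with an exponentially smaller constant. We also improve the order of both feasibility residuals (Theorem 1).
- For a positive definite Hessian and penalties that reach $2L$, we remove the dependence on $\tau$ (Theorem 2).
- We prove that the adaptive penalty rule of [1] meets its support-stability test after a bounded number of iterations (Corollary 1).

## 2 Background

### 2.1 Layer-Wise Pruning and Dual ADMM

Let $\widehat W$ be a dense weight matrix with $n$ entries, and let $X$ be the calibration activations. Put $H=X^\top X+\gamma I$ with $\gamma\ge0$, and
$$f(W)=\tfrac12\langle W-\widehat W,H(W-\widehat W)\rangle,\qquad L=\|H\|_2>0,\qquad \mu=\lambda_{\min}(H).$$
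We write $\|\cdot\|$ for the Frobenius norm. Fix budgets $1\le k\le n$ and $k_c=\lfloor\alpha k\rfloor$ with $\alpha\in[0,1]$. The map $P_k$ keeps $k$ entries of largest magnitude, with ties broken arbitrarily.

Dual ADMM starts from $D^{(0)}=D_c^{(0)}=\widehat W$ and $V^{(0)}=V_c^{(0)}=0$. Its primary level is
$$
\begin{aligned}
W^{(t+1)}&=(H+\rho_tI)^{-1}(H\widehat W-V^{(t)}+\rho_tD^{(t)}),\\
D^{(t+1)}&=P_k(W^{(t+1)}+V^{(t)}/\rho_t),\\
V^{(t+1)}&=V^{(t)}+\rho_t(W^{(t+1)}-D^{(t+1)}).
\end{aligned}\tag{1}
$$
Let $\mathcal S^{(t)}=\operatorname{Supp}(D^{(t)})$. The core variables $(W_c,D_c,V_c)$ follow (1) with the middle update replaced by
$$D_c^{(t+1)}=P_{k_c}\big((W_c^{(t+1)}+V_c^{(t)}/\rho_t)\odot\mathcal S^{(t+1)}\big).$$
Throughout, the penalties are positive and nondecreasing, as the proof in [1] also requires. We set $\tau_t=\sum_{s\ge t}1/\rho_s$, $\tau=\tau_0$, and
$$\mathrm{res}_t=\max\big\{\|D^{(t+1)}-D^{(t)}\|,\ \|W^{(t+1)}-D^{(t+1)}\|,\ \|D_c^{(t+1)}-D_c^{(t)}\|,\ \|W_c^{(t+1)}-D_c^{(t+1)}\|\big\}.$$

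### 2.2 Convergence of Nonconvex ADMM

The closest result is that of Meng et al. [2]. For the primary level alone and $\tau<\infty$, they prove convergence and a $C/\rho_t$ bound. Results of the same form cover sparse plus low-rank compression [3] and quantization [4]. These theorems concern fixed constraint sets and do not bound the number of support changes.

For a sufficiently large fixed penalty and a fixed constraint set, convergence follows from merit functions for Douglas–Rachford splitting [5, 6]. The potential in Appendix C adapts the Douglas–Rachford envelope studied in [6]. Lemma 1 rests on the classical nonexpansiveness argument of [7], and the comparison in Lemma 2(a) comes from [2].

### 2.3 Support Identification and Switching Bounds

Hard thresholding with a fixed step converges under a regularity assumption on the design [8]. Its support stabilizes when the $k$th largest entry stays away from zero; see [9] for a recent version. We assume no such gap, and our steps may vanish.

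Our counting theorem is closer in spirit to the non-Zeno theorems of Sussmann [10] and Shen [11], which bound the switches of certain piecewise analytic or affine differential equations. Those theorems do not apply to (1), which is discontinuous, has irregular steps, and carries a dual variable. We also use a discrete form of the classical Rolle argument for exponential sums [12]. All facts needed about the iteration are proved below.

## 3 Convergence of Dual ADMM

### 3.1 Direct Extension of the ALPS Estimate

Theorem 1 of [1] asserts that $\mathrm{res}_t\le C/\rho_t$, with $C$ depending only on the data and the sum of the inverse penalties. The constant in its proof contains the factor $e^{3L\tau}$.

*Limitation.* The argument leading to inequality (38) of [1] uses the ordering of the primary entries to compare core entries. These orderings can differ, and the assertion itself fails.

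**Proposition 1.** *Let $k=2$, $k_c=1$, and*
$$H=\begin{pmatrix}2&1&-4\\1&2&4\\-4&4&33\end{pmatrix}\succ0,\qquad \widehat W=(3,2,1)^\top .$$
*Take $\rho_0=1$ and $1/\rho_t=2\theta(1-\theta)^{t-1}$ for $t\ge1$, so that $\tau=3$ for every $\theta\in(0,\frac12]$. For all sufficiently small $\theta$, some iteration has $\rho_t\ge1/(2\theta)$ and*
$$\|D_c^{(t+1)}-D_c^{(t)}\|\ge1,\qquad \|W_c^{(t+1)}-D_c^{(t+1)}\|\ge1.$$

The proof is in Appendix D. Any valid estimate with such a constant must therefore exclude some iterations. The single-level theorem of [2] is unaffected.

### 3.2 Main Results

Let $N$ be the number of $t\ge1$ with $\mathcal S^{(t+1)}\ne\mathcal S^{(t)}$. Call iteration $t$ *quiet* if $t\ge3$ and $\mathcal S^{(t-1)}=\mathcal S^{(t)}=\mathcal S^{(t+1)}$. All but at most $2N+3$ iterations are quiet.

#### 3.2.1 Summable Inverse Penalties

**Theorem 1.** *Suppose $\tau<\infty$, and let*
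$$C=2L\|\widehat W\|\big(1+\sqrt{1+L\tau/2}\big).$$
*The following hold for every $H\succeq0$ and every $\widehat W$.*

*(a) $N\le A_n(1+L\tau)$, where $A_n=2^{O(n^5)}$ depends only on $n$.*

*(b) At every quiet iteration,*
$$\mathrm{res}_t\le\frac{C}{\rho_t},\qquad \|W^{(t+1)}-D^{(t+1)}\|\le\frac{2LC}{\rho_{t-1}\rho_t}.\tag{2}$$

*(c) There are matrices $\bar D,\bar D_c$ with $W^{(t)},D^{(t)}\to\bar D$ and $W_c^{(t)},D_c^{(t)}\to\bar D_c$. For all sufficiently large $t$,*
$$\|W_c^{(t+1)}-D_c^{(t+1)}\|\le\frac{4LC\,\tau_{t-1}}{\rho_t}.$$

The proof is in Appendix B. The theorem recovers the convergence claimed in [1]. It also gives $\mathrm{res}_t=O(1/\rho_t)$ along each individual run.

Both feasibility residuals are always $o(1/\rho_t)$. For geometric penalties they are $O(1/\rho_t^2)$, and this order is attained (Appendix D). Since the primary level is ALPS, part (a) and the second bound in (2) also strengthen the theorem of [2] for nondecreasing penalties.

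#### 3.2.2 Bounds Independent of the Sum

**Theorem 2.** *Suppose $\mu>0$ and $t_0=\min\{t:\rho_t\ge2L\}$ is finite. Put $\kappa=L/\mu$ and $\bar\rho=\sup_t\rho_t\in[2L,\infty]$. Then, whether or not $\tau$ is finite,*
$$N=O\big(n\kappa\,(1+t_0+\log\kappa)\,\min\{A_n,\bar\rho/L\}\big)$$
*with an absolute implied constant. At every quiet iteration, (2) holds with $C=2L\|\widehat W\|(1+t_0+\kappa)$. Moreover, $W^{(t)},D^{(t)}\to\bar D$ and $W_c^{(t)},D_c^{(t)}\to\bar D_c$ for some $\bar D,\bar D_c$. If $\tau=\infty$, each limit minimizes $f$ on its own support.*

The proof is in Appendix C. The condition $\mu>0$ holds whenever $\gamma>0$, as in the experiments of [1].

#### 3.2.3 The Adaptive Penalty Rule

The implementation in [1] compares $\mathcal S^{(t)}$ with $\mathcal S^{(t-3)}$ every three iterations. If they differ, it multiplies the penalty by at least $1.1$. Otherwise it declares the support stable.

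**Corollary 1.** *For every $H\succeq0$ and $\widehat W$, this test succeeds within $3A_n(1+33L/\rho_0)+6$ iterations.*

*Proof.* Suppose the first $m$ tests fail. Then $\sum_{t<3m}1/\rho_t\le33/\rho_0$, and at least $m-1$ of the iterations $3\le t<3m$ change the support. Lemma 3 below gives $m-1\le A_n(1+33L/\rho_0)$. ∎

## 4 Conclusion

A change of the primary support can break the published estimate for Dual ADMM. Under either of our theorems, the number of such changes is bounded independently of the weights. Away from them the estimate holds with a much smaller constant, and the primary feasibility residual is of second order.

*Limitations.* The number $A_n$ is far too large to predict running times, and we do not know whether it can be made polynomial. We bound the number of changes, not the time of the last one. We do not claim that the core support always freezes, or that the limits are globally optimal. Semi-structured sparsity is not treated.

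## A A Common Form for Both Levels

We view matrices as vectors in $\mathbb R^n$ and $H$ as an operator on $\mathbb R^n$, and write $\hat w$ for $\widehat W$. Let $(w_t,d_t,v_t)$ be the variables of either level. Put
$$\eta_t=1/\rho_t,\qquad g_t=\nabla f(w_{t+1}),\qquad z_t=w_{t+1}+\eta_tv_t,\qquad S_t=\operatorname{Supp}(d_t).$$
The first and third updates in (1) give
$$z_t=d_t-\eta_tg_t=d_{t+1}+\eta_tv_{t+1},\qquad w_{t+1}-d_{t+1}=\eta_t(v_{t+1}-v_t).\tag{3}$$
The vector $d_{t+1}$ keeps some entries of $z_t$, so $d_t$ and $v_t$ have disjoint supports for all $t$.

Let $M_t$ be the set of indices allowed at step $t$. It is everything for the primary level and $\mathcal S^{(t+1)}$ for the core. For a step $t\ge1$ we use three terms.

- The step is a *change* if $S_{t+1}\ne S_t$.
- An index in $S_{t+1}\setminus S_t$ is a *newcomer*. It satisfies $z_{t,i}=-\eta_tg_{t,i}$.
- The step is *regular* if $S_t\subseteq M_t$.

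Every primary step $t\ge1$ is regular. A core step $t\ge1$ is regular whenever it is not a primary change.

## B Proof of Theorem 1

We use three lemmas, proved in Sections B.1–B.3.

**Lemma 1.** *Under the hypotheses of either theorem, and with its constant $C$, both levels satisfy $\|g_t\|\le C/2$ for all $t$.*

**Lemma 2.** *Let step $t$ be regular.*

*(a) $\|v_{t+1}\|\le\|(g_t)_{S_t^c}\|$ and $\|d_{t+1}-d_t\|\le2\eta_t\|g_t\|$.*

*(b) Suppose $t$ is a change and $j\in M_t$ has $z_{t,j}\ne0$. If $j\notin S_t\cap S_{t+1}$, some newcomer $i$ has $\eta_t|g_{t,i}|\ge|z_{t,j}|$.*

*(c) At the primary level, let $Q\supseteq(S_t\cap S_{t+1})^c$. Then $\|v_{t+1}\|_\infty\le\|(g_t)_Q\|_\infty$. If $t$ is a change, then also $\|v_t\|_\infty\le2\|(g_t)_Q\|_\infty$.*

*(d) Let $\beta>0$ and $\bar g\in\mathbb R^n$. Suppose that every step $s\in[t,t']$ is regular, satisfies $\|g_s-\bar g\|_\infty\le\beta/8$, and has only newcomers $j$ with $|\bar g_j|\le\beta$. Then a newcomer $i$ at step $t$ with $|\bar g_i|\ge3\beta/4$ lies in $S_{t+1},\dots,S_{t'+1}$.*

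**Lemma 3.** *For any nondecreasing penalties, an interval $J$ of steps $t\ge1$ contains at most $A_n(1+L\sum_{t\in J}\eta_t)$ primary changes.*

*Proof of Theorem 1.* Part (a) follows from Lemma 3.

For (b), let $t$ be quiet. Steps $t-1$ and $t$ are regular at both levels. Lemmas 1 and 2(a) give $\|v_t\|,\|v_{t+1}\|\le C/2$, and with (3) they give $\mathrm{res}_t\le C\eta_t$.

At the primary level we also have $\|v_{t-1}\|\le C/2$. Hence
$$\|w_{t+1}-w_t\|\le\eta_t\|g_t+v_t\|+\eta_{t-1}\|v_t-v_{t-1}\|\le2C\eta_{t-1}.$$
With $S=S_t$, quietness gives $v_{t+1}=-(g_t)_{S^c}$ and $v_t=-(g_{t-1})_{S^c}$. Therefore
$$w_{t+1}-d_{t+1}=-\eta_t\big(H(w_{t+1}-w_t)\big)_{S^c},\tag{4}$$
which proves (2).

For (c), all late iterations are quiet by (a). At each level, $d_t$ therefore converges to some $\bar d$. For large $t$, with $\bar g=\nabla f(\bar d)$,
$$\|w_{t+1}-\bar d\|\le\|w_{t+1}-d_t\|+\|d_t-\bar d\|\le2C\tau_t,\qquad \|g_t-\bar g\|\le2LC\tau_t.$$

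Consider the core. Let $F$ be the set of indices that enter and leave $S_t$ infinitely often, and let $O$ be the set of indices that are eventually never in $S_t$. All late newcomers lie in $F$. If $\beta=\|\bar g_F\|_\infty$ were positive, Lemma 2(d) would show that a maximizing index eventually enters and never leaves. This contradicts the definition of $F$, so $\bar g_F=0$.

For large $t$, the vector $v_{t+1}$ is supported on $O\cup F$ and equals $-g_t$ on $O$. Also $S_t^c\subseteq O\cup F$. Lemma 2(a) then gives
$$\|(v_{t+1})_F\|\le\|(g_t)_F\|=\|(g_t-\bar g)_F\|.$$
Thus $\|v_{t+1}+\bar g_O\|\le\|g_t-\bar g\|\le2LC\tau_t$. Applying this at $t$ and $t-1$ in (3) completes the proof. ∎

### B.1 Proof of Lemma 1

By disjointness of supports, $\nu_t:=\|d_t+\eta_tv_t\|=\|d_t-\eta_tv_t\|$. We have $\nu_0=\|\hat w\|$, and $\nu_{t+1}\le\|z_t\|$ because $\eta_{t+1}\le\eta_t$.

Put $G_t=\eta_tH(I+\eta_tH)^{-1}$. Solving the $w$-update gives
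$$\eta_tg_t=G_t(d_t-\eta_tv_t-\hat w),\qquad\text{so}\qquad\|g_t\|\le L(\nu_t+\|\hat w\|).\tag{5}$$
It remains to bound $\nu_t$.

Expand $\|w_{t+1}+\eta_tv_t\|^2$ and substitute $\eta_tv_t=d_t-w_{t+1}-\eta_tg_t$ in the cross term:
$$\|z_t\|^2=\nu_t^2-\|w_{t+1}-d_t\|^2-2\eta_t\langle g_t,w_{t+1}\rangle.$$
For every $w$ we have $\langle H(\hat w-w),w\rangle\le\frac14\langle\hat w,H\hat w\rangle$. Hence $\nu_{t+1}^2\le\nu_t^2+\frac12\eta_tL\|\hat w\|^2$. Summing proves the claim for Theorem 1.

For Theorem 2, write
$$z_t=\tfrac12(d_t+\eta_tv_t)+\tfrac12(I-2G_t)(d_t-\eta_tv_t)+G_t\hat w.$$
Since $0\preceq G_t\preceq I$, we always have $\nu_{t+1}\le\nu_t+\|\hat w\|$. For $t\ge t_0$ we have $\|I-2G_t\|_2=(1-\eta_t\mu)/(1+\eta_t\mu)$, and so
$$\nu_{t+1}\le\frac{\nu_t+\eta_t\mu\,\kappa\|\hat w\|}{1+\eta_t\mu}.$$
Thus $\nu_t\le\max\{1+t_0,\kappa\}\|\hat w\|\le(t_0+\kappa)\|\hat w\|$ for all $t$. ∎

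### B.2 Proof of Lemma 2

(a) The restriction of $z_t$ to $S_t$ is feasible for the projection. Hence $\eta_t\|v_{t+1}\|=\|z_t-d_{t+1}\|\le\eta_t\|(g_t)_{S_t^c}\|$. The second bound follows from (3).

(b) If $j\in S_{t+1}$, then $j$ is itself a newcomer. Otherwise a nonzero allowed entry was discarded, so $S_{t+1}$ uses the whole budget. Since $S_{t+1}\ne S_t$, there is a newcomer, and its magnitude is at least $|z_{t,j}|$.

(c) A nonzero entry of $\eta_tv_{t+1}$ is an entry $z_{t,j}$ with $j\notin S_{t+1}$. It equals $-\eta_tg_{t,j}$ if $j\notin S_t$, and is bounded by (b) otherwise. This proves the first claim.

Now let $t$ be a change. If $|S_t|<k$, then $v_t=0$. Otherwise there is $j\in S_t\setminus S_{t+1}$. The selection rule at step $t-1$ and the first claim give
$$\eta_t\|v_t\|_\infty\le\eta_{t-1}\|v_t\|_\infty\le|d_{t,j}|\le|z_{t,j}|+\eta_t|g_{t,j}|\le2\eta_t\|(g_t)_Q\|_\infty.$$

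(d) Suppose $i$ is first dropped at step $s\in(t,t']$. Then $z_{s,i}=-\sum_{u=t}^s\eta_ug_{u,i}$, and the terms have a common sign. Therefore
$$|z_{s,i}|\ge\tfrac58\beta(\eta_t+\eta_s)\ge\tfrac54\beta\eta_s.$$
Part (b) gives $|z_{s,i}|\le\frac98\beta\eta_s$, a contradiction. ∎

### B.3 Proof of Lemma 3

We work at the primary level. The idea is that the indices which stay in the support follow a nearly linear recursion. The gradients of the other indices then cannot oscillate for long, so one more index must enter and stay.

Set
$$\epsilon=\frac{3^{-n}}{40},\qquad \Delta=\frac{\epsilon}{8\sqrt n\,L},\qquad q=25n^4+1,\qquad K=4^q,\qquad A_n=\frac{8\sqrt n\,K^n}{\epsilon}.$$
A finite interval $J$ of steps $t\ge1$ is *short* if $\sum_{t\in J}\eta_t\le\Delta$. Let $P(J)=\bigcap_{t\in J}(S_t\cap S_{t+1})$. Call $J$ a *$P$-round* if its first step is a change and $P(J)=P$. A union of adjacent $P$-rounds is again a $P$-round.

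Let $\pi_t(\lambda)=\prod_{s=0}^t(1+\eta_s\lambda)^{-1}$. Let $\mathcal E_\ell$ be the set of linear combinations of at most $\ell$ sequences $\pi_t(\lambda)$ with $\lambda\in[0,L]$.

**Lemma 4.** *Let $\phi\in\mathcal E_\ell$, and consider an interval on which $L\eta_t\le1$. There, $\phi$ changes sign at most $\ell-1$ times, zeros being ignored. If $t-\ell,\dots,t$ lie in the interval, then $|\phi_t|\le3^\ell\max_{1\le s\le\ell}|\phi_{t-s}|$.*

**Lemma 5.** *No short interval is a union of $K$ adjacent $P$-rounds with the same $P$.*

*Proof of Lemma 3.* Let $N_p$ be the supremum of the number of changes in a short interval with $|P(J)|\ge p$. Clearly $N_k=0$.

Suppose a short interval $J$ with $|P(J)|=p$ has at least $K(N_{p+1}+1)$ changes. It then contains $K$ adjacent intervals $J'$, each starting with a change and containing $N_{p+1}+1$ changes. Each has $P(J')\supseteq P(J)$ and $|P(J')|\le p$, so each is a $P(J)$-round. This contradicts Lemma 5. Hence $N_p+1\le K(N_{p+1}+1)$, and $N_0+1\le K^k$.

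Split an arbitrary interval greedily into pieces, each consisting of a maximal short interval (possibly empty) and one further step. Each piece has at most $K^k$ changes. Each piece except the last has $\sum\eta_t>\Delta$. The bound follows. ∎

*Proof of Lemma 4.* We use induction on $\ell$, with the smaller constant $c_\ell=(3^\ell-1)/2$. The case $\ell=1$ is immediate.

Let $\lambda$ be one of the parameters of $\phi$, and put
$$\phi'_t=\big((1+\eta_t\lambda)\phi_t-\phi_{t-1}\big)/\eta_t.$$
This operation multiplies $\pi_t(\lambda')$ by $\lambda-\lambda'$, so $\phi'\in\mathcal E_{\ell-1}$. Also, $\phi'_t$ is a positive multiple of $\phi_t/\pi_t(\lambda)-\phi_{t-1}/\pi_{t-1}(\lambda)$. Therefore $\phi$ has at most one more sign change than $\phi'$.

Since $\eta_t$ is nonincreasing and $\eta_s|\phi'_s|\le2|\phi_s|+|\phi_{s-1}|$,
$$|\phi_t|\le|\phi_{t-1}|+\eta_t|\phi'_t|\le|\phi_{t-1}|+c_{\ell-1}\max_{1\le s<\ell}\eta_{t-s}|\phi'_{t-s}|\le(1+3c_{\ell-1})\max_{1\le s\le\ell}|\phi_{t-s}|.\qquad∎$$

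*Proof of Lemma 5.* Suppose such rounds exist. A change occurs, so $|P|\le k-1$. Put $Q=P^c$, $h_t=(g_t)_Q$ and $m(J)=\max_{t\in J}\|h_t\|_\infty$.

**Step 1: blocks of monotone size.** Choose a round with largest $m$, pass to the side of it containing more rounds, and repeat there. As $K=2^{2q}$, we can do this $2q$ times. At least $q$ of the moves go in the same direction.

List $q$ corresponding chosen rounds as $R_1,\dots,R_q$, in reverse order of choice. They are ordered monotonically in time, and $R_r$ maximizes $m$ among the rounds from $R_1$ to $R_r$. Let $B_1=R_1$. For $r\ge2$, let $B_r$ be the union of $R_r$ and the rounds strictly between $R_{r-1}$ and $R_r$.

The *blocks* $B_1,\dots,B_q$ are adjacent $P$-rounds, listed forward or backward in time. Their sizes $m_r=m(B_r)$ satisfy $m_1\le\dots\le m_q$.

Let the *anchor* $t^\circ$ be the endpoint of $B_1$ farthest from $B_2$. For a step $t$ in the blocks, let $J_t$ be the interval with endpoints $t^\circ$ and $t$. Put $t^-=t$ if $t$ is a change, and $t^-=t-1$ otherwise. Then $t^-$ lies in the same block as $t$. Define
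$$\omega_t=m(J_t),\qquad \hat\omega_t=\max\{\omega_t,\omega_{t^-}\}.$$
Both quantities are nondecreasing in the distance from the anchor, and both are at most $m_r$ on $B_r$.

**Step 2: a linear reference sequence.** Put $x_t=(w_{t+1})_P$. The dual variable vanishes on $P$, so (3) gives
$$x_t=x_{t-1}-\eta_t\big(H_{PP}x_t+H_{PQ}(w_{t+1})_Q-(H\hat w)_P\big).$$
Let $\tilde x_t$ solve this recursion without the $H_{PQ}$ term, with $\tilde x_{t^\circ}=x_{t^\circ}$. Define
$$p_t=H_{QP}\tilde x_t-(H\hat w)_Q.$$
As $H\succeq0$, the vector $(H\hat w)_P$ lies in the range of $H_{PP}$, so the reference recursion has a fixed point. Diagonalizing $H_{PP}$ shows that every linear combination of entries of $p_t$ belongs to $\mathcal E_{|P|+1}\subseteq\mathcal E_n$.

We claim that
$$\|h_t-p_t\|_\infty\le\epsilon\,\hat\omega_t\qquad\text{for }t\in B_2\cup\dots\cup B_q.\tag{6}$$
Fix such a $t$, and let $s\in J_t$ and $i\in Q$. Since $J_t\supseteq B_1$, the index $i$ is missing from some $S_u$ with $u\in J_t$ or $u-1\in J_t$.

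If such a $u\le s$ exists, take the largest. Then $z_{s,i}=-\sum_{r=u}^s\eta_rh_{r,i}$. Otherwise take the smallest $u>s$. Then
$$z_{s,i}=z_{u-1,i}+\sum_{r=s+1}^{u-1}\eta_rh_{r,i},\qquad |z_{u-1,i}|\le\eta_{u-1}\|h_{u-1}\|_\infty,$$
where the inequality is Lemma 2(c). In both cases $|z_{s,i}|\le2\Delta\hat\omega_t$.

Lemma 2(c) also gives $\|v_s\|_\infty\le2\|h_{s^-}\|_\infty\le2\hat\omega_t$. Therefore
$$\|(w_{s+1})_Q\|\le4\sqrt n\,\Delta\,\hat\omega_t\qquad(s\in J_t).$$
Subtract the two recursions and iterate from the anchor, in either direction. This yields
$$\|x_t-\tilde x_t\|\le L\Delta e^{L\Delta}\max_{s\in J_t}\|(w_{s+1})_Q\|\le4\sqrt n\,\Delta\,\hat\omega_t.$$
Finally, $h_t-p_t=H_{QP}(x_t-\tilde x_t)+H_{QQ}(w_{t+1})_Q$ has norm at most $8\sqrt nL\Delta\hat\omega_t$. This is (6).

**Step 3: a stretch without oscillation.** For $i,j\in Q$, consider the sequences
$$p_{t,i}\pm p_{t,j},\qquad p_{t,i}\pm(1-11\epsilon)p_{t,j},\qquad (p_{t,i}-p_{t-1,i})/\eta_t.$$
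There are at most $5n^2$ of them, and all belong to $\mathcal E_n$. By Lemma 4, fewer than $5n^3$ cuts divide the blocks' time range into intervals on which each sequence is everywhere nonnegative or everywhere nonpositive.

Since $q-1\ge5n^3(n+4)$, one of these intervals contains $n+4$ adjacent blocks other than $B_1$. Call their union the *stretch*, and put $b_t=\|p_t\|_\infty$. The constant signs have three consequences on the stretch.

- One fixed $j\in Q$ satisfies $b_t=|p_{t,j}|$ throughout, and $b_t$ is monotone.
- For $i\in Q$ and $\sigma=\pm1$, if $\sigma p_{t,i}>(1-11\epsilon)b_t$ at one step, then $\sigma p_{t,i}\ge(1-11\epsilon)b_t$ at every step.
- After the first $n$ steps, $b_t\le3^nb_{t-1}$, by Lemma 4 and monotonicity.

Let $T_1,T_2,T_3$ be the blocks in positions $n+1,n+2,n+3$ of the stretch, in time order. Let $T$ be their union.

**Step 4: the error is small relative to $b_t$.** We first show that
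$$\omega_s\le2b_s+\epsilon\hat\omega_s\qquad(s\in T).\tag{7}$$
Let $s\in B_r$. The blocks $B_{r-1}$ and $B_{r+1}$ belong to the stretch, and (6) gives $\max_{B_{r\pm1}}b\ge m_{r\pm1}/2$.

If $b$ is nonincreasing away from the anchor, then $\omega_s\le m_{r+1}\le2b_s$. Otherwise $b$ is nondecreasing away from the anchor, so $m_{r-1}\le2b_s$. Each $u\in B_r\cap J_s$ then satisfies
$$\|h_u\|_\infty\le b_u+\epsilon\hat\omega_u\le b_s+\epsilon\hat\omega_s.$$
This proves (7).

Now let $t\le t'$ lie in $T$, with $t$ a change. Then $\hat\omega_t=\omega_t$. For $s>t$ we have $\eta_s\hat\omega_s\le\eta_s\omega_s+\eta_{s-1}\omega_{s-1}$. Summing over $[t,t']$ and using (7),
$$\sum\eta_s\hat\omega_s\le4\sum\eta_sb_s+2\epsilon\sum\eta_s\hat\omega_s.$$
Together with (6), this gives
$$\sum_{s=t}^{t'}\eta_s\|h_s-p_s\|_\infty\le5\epsilon\sum_{s=t}^{t'}\eta_sb_s.\tag{8}$$

In particular, $\|h_t-p_t\|_\infty\le5\epsilon b_t$ at every change $t\in T$. At such a change $b_t>0$. Otherwise $h_t=0$, so $z_t$ agrees with $d_t$ on $Q$ and is nonzero on $P$. Then $z_t$ has support $S_t$, and no change occurs.

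**Step 5: a newcomer that cannot leave.** Since $T_1$ is a $P$-round, the index $j$ from Step 3 is missing from some $S_u$ with $\min T_1\le u\le\min T_2$. Let $t\ge u$ be the first change. Then $t\le\min T_2$ and $j\notin S_t$.

By Lemma 2(b), some newcomer $i$ has $|h_{t,i}|\ge|h_{t,j}|\ge(1-5\epsilon)b_t$. Hence $|p_{t,i}|\ge(1-10\epsilon)b_t$. By Step 3, there is a sign $\sigma$ with $\sigma p_{s,i}\ge(1-11\epsilon)b_s$ throughout $T$.

Since $i\in Q$ and $T_3$ is a $P$-round, $i$ is first dropped at some step $t'\in T$ with $t'>t$. Using (8), Step 3 and $\eta_{t'-1}\ge\eta_{t'}$,
$$|z_{t',i}|=\Big|\sum_{s=t}^{t'}\eta_sh_{s,i}\Big|\ge(1-16\epsilon)\sum_{s=t}^{t'}\eta_sb_s\ge(1-16\epsilon)(1+3^{-n})\,\eta_{t'}b_{t'}.$$
On the other hand, $t'$ is a change, so Lemma 2(c) and (8) give
$$|z_{t',i}|\le(1+5\epsilon)\,\eta_{t'}b_{t'},\qquad b_{t'}>0.$$
But $3^{-n}=40\epsilon$ and $\epsilon\le1/120$, so $(1-16\epsilon)(1+40\epsilon)>1+5\epsilon$. This is a contradiction. ∎

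## C Proof of Theorem 2

Consider either level from a step $t_1\ge t_0$ after which all steps are regular and the allowed set is a fixed $M$. Let $f_M$ be the minimum of $f$ over vectors supported in $M$. Write $\|x\|_A^2=\langle x,Ax\rangle$, and define
$$\Lambda_t=\rho_tI-H,\qquad e_t=v_t+\nabla f(d_t),\qquad E_t=\|e_t\|^2_{\Lambda_t^{-1}},\qquad \Psi_t=f(d_t)-f_M+\tfrac14E_t\ge0.$$
Put $\delta_t=d_{t+1}-d_t$ and $y_t=\nabla f(d_t)-g_t$.

Divide the steps $t\ge t_1$ into *epochs*, ending each one as soon as its sum of $L\eta_t$ reaches $1$. A complete epoch has sum in $[1,\frac32]$. If $\tau<\infty$, there is one final incomplete epoch, with sum at most $1$.

The next two lemmas are proved in Sections C.1 and C.2.

**Lemma 6.** *For $t\ge t_1$ we have $\|y_t\|^2\le LE_t/4$ and*
$$\Psi_{t+1}\le f(d_t)-f_M+\tfrac12\|y_t\|^2_{\Lambda_t^{-1}},\qquad \Psi_{t+1}\le\Psi_t-\tfrac1{16}\big(E_t+\rho_t\|\delta_t\|^2\big).$$

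**Lemma 7.** *Let $\xi=10^{-4}/(n\kappa)$. If the middle one of three consecutive complete epochs contains a change, then $\Psi$ falls by a factor of at least $1/(1-\xi)$ over the three epochs.*

*Proof of Theorem 2.* We start with the primary level, where $f_M=0$. Let $\zeta$ be the distance from $\hat w$ to the $k$-sparse vectors. If $\zeta=0$, the iterates stay at $\hat w$ and $N=0$. Otherwise $\Psi_t\ge\mu\zeta^2/2>0$.

To bound $\Psi$ from above, put $\chi_t=\|d_t-\hat w\|+\eta_t\|v_t\|$. By (5),
$$z_t-\hat w=(I-G_t)(d_t-\hat w)+G_t\eta_tv_t.$$
Hence $\|z_t-\hat w\|\le\chi_t$ and $\|z_t-d_{t+1}\|\le\chi_t+\zeta$. It follows that $\chi_{t+1}\le3\chi_t+2\zeta$, and $\chi_0=0$ gives $\chi_t\le3^t\zeta$.

Equation (5) also gives $\|y_t\|\le2L\chi_t$. Apply the first bound on $\Psi_{t+1}$ in Lemma 6 at $t=t_0+1$, where $\Lambda_t\succeq LI$:
$$\Psi_{t_0+2}\le\tfrac52L\,9^{t_0+1}\zeta^2.$$

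Start the epochs at $t_0+2$. Among the epochs that contain a change and have two complete neighbors, at least a third have pairwise disjoint triples. By Lemmas 6 and 7, the number of epochs containing a change is therefore at most
$$3+3\xi^{-1}\log\big(5\kappa\,9^{t_0+1}\big).$$
Each epoch has at most $\frac52A_n$ changes by Lemma 3, and at most $3\bar\rho/(2L)$ steps. Adding the first $t_0+1$ steps gives the bound on $N$.

The proof of (2) in Appendix B used only Lemmas 1 and 2, so it applies with the new $C$. If $\tau<\infty$, convergence follows from Theorem 1.

Suppose now that $\tau=\infty$. After the last primary change, both levels have a fixed allowed set. At either level, Lemma 6 shows that $E_t\to0$, that $y_t\to0$, and that $f(d_t)$ converges. Moreover,
$$w_{t+1}-d_t=-(H+\rho_tI)^{-1}e_t\to0.$$

If the level has infinitely many changes, Lemma 7 gives $\Psi_t\to0$. By strong convexity, $d_t$ converges to the minimizer of $f$ on $M$.

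Otherwise its support is eventually a fixed set $S$, and $\delta_t=-\eta_t(g_t)_S$. Lemma 6 gives $\sum_t\eta_t\|(g_t)_S\|^2<\infty$. Since $\tau=\infty$, we have $(\nabla f(d_t))_S\to0$ along a subsequence. The limit of $f(d_t)$ is thus the minimum of $f$ on $S$, and $d_t$ converges to the minimizer on $S$.

In both cases the limit minimizes $f$ on its own support. ∎

### C.1 Proof of Lemma 6

The updates give
$$y_t=H(H+\rho_tI)^{-1}e_t,\qquad e_{t+1}=y_t-\Lambda_t\delta_t.$$
Hence $\|y_t\|^2_{\Lambda_t^{-1}}\le\big(\frac{L}{L+\rho_t}\big)^2E_t\le E_t/9$. Using $\Lambda_t\preceq\rho_tI$, we also get $\|y_t\|^2\le LE_t/4$.

The point $d_t$ is feasible for the projection, so $\langle g_t,\delta_t\rangle\le-\frac{\rho_t}2\|\delta_t\|^2$. Therefore
$$f(d_{t+1})-f(d_t)\le\langle y_t,\delta_t\rangle-\tfrac12\|\delta_t\|^2_{\Lambda_t}=\tfrac12\|y_t\|^2_{\Lambda_t^{-1}}-\tfrac12\|e_{t+1}\|^2_{\Lambda_t^{-1}}.$$
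The penalties are nondecreasing, so $E_{t+1}\le\|e_{t+1}\|^2_{\Lambda_t^{-1}}$. This proves the first bound on $\Psi_{t+1}$.

Next, $\|\delta_t\|^2_{\Lambda_t}\le2\|y_t\|^2_{\Lambda_t^{-1}}+2\|e_{t+1}\|^2_{\Lambda_t^{-1}}$. Thus
$$\Psi_{t+1}-\Psi_t\le\tfrac34\|y_t\|^2_{\Lambda_t^{-1}}-\tfrac14E_t-\tfrac18\|\delta_t\|^2_{\Lambda_t}\le-\tfrac16E_t-\tfrac1{16}\rho_t\|\delta_t\|^2,$$
where we used $\Lambda_t\succeq\frac12\rho_tI$. ∎

### C.2 Proof of Lemma 7

Let $a$ be the first step of the three epochs, and put $\Psi=\Psi_a$. Suppose the total decrease is less than $\xi\Psi$. By Lemma 6,
$$\sum_s\big(E_s+\rho_s\|\delta_s\|^2\big)<16\xi\Psi,\tag{9}$$
where $s$ runs over the three epochs.

Put $\bar g=\nabla f(d_a)$ and $\beta=\|\bar g_M\|_\infty$. By (9), $f(d_a)-f_M\ge\Psi/2$, so strong convexity gives $n\beta^2\ge\mu\Psi>0$. Cauchy–Schwarz gives $\sum_s\|\delta_s\|\le\sqrt{72\xi\Psi/L}$. With the bound on $y_s$, we obtain
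$$\|g_s-\bar g\|\le11\sqrt{L\xi\Psi}\le\beta/8$$
throughout the three epochs.

We claim that some index $i$ with $|\bar g_i|\ge3\beta/4$ is kept at every step of the first epoch, or at every step of the third. Take $j\in M$ with $|\bar g_j|=\beta$. If $j$ is kept throughout the first epoch, we are done.

Otherwise $j\notin S_{s+1}$ for some $s$ in the first epoch. The first change $t>s$ occurs by the end of the second epoch, and $j\notin S_t$. Lemma 2(b) gives a newcomer $i$ with $|g_{t,i}|\ge7\beta/8$, so $|\bar g_i|\ge3\beta/4$. By Lemma 2(d), $i$ is kept throughout the third epoch. This proves the claim.

On the epoch in question, $|\delta_{s,i}|=\eta_s|g_{s,i}|\ge\frac58\eta_s\beta$. Hence
$$\sum_s\rho_s\|\delta_s\|^2\ge\frac{25\beta^2}{64L}\ge\frac{25\Psi}{64n\kappa},$$
which contradicts (9). ∎

## D Proof of Proposition 1 and Sharpness

*Proof of Proposition 1.* The leading $2\times2$ block of $H$ is positive definite and its Schur complement is $1$, so $H\succ0$.

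Step $0$ gives $D^{(1)}=(3,2,0)$ and $D_c^{(1)}=(3,0,0)$, with dual variables independent of $\theta$. Until the first primary change, Lemmas 1 and 2(a) bound the dual variables uniformly in $\theta$. Up to and including that step, both levels therefore satisfy
$$w_{t+1}=d_t+O(\theta),\qquad g_t=\nabla f(d_t)+O(\theta).$$

While its support is fixed, each level is thus an Euler scheme for the gradient flow on that support. Its steps are at most $2\theta$ and its local errors are $O(\theta\eta_t)$. By the discrete Grönwall inequality, it is within $O(\theta)$ of the flow at time $s=\sum_{u=1}^{t-1}\eta_u\le2$. The primary and core flows are
$$x(s)=(4e^{-s}-1,\ 6-4e^{-s},\ 0),\qquad x_c(s)=(2+e^{-2s},\ 0,\ 0),$$
and
$$\nabla f(x(s))=(4e^{-s},\ -4e^{-s},\ -1-32e^{-s}).$$

Let $\theta$ be small. The core keeps index $1$ as long as the primary level does, since the other entries of its $z_t$ are $O(\theta)$. The first primary change cannot drop index $2$, whose entry is at least $2-O(\theta)$.

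A primary change must occur. Otherwise, as $4e^{-2}<1$, some step has $d_{t,1}>0>z_{t,1}$. At that step
$$|z_{t,1}|\le\eta_t|g_{t,1}|<\eta_t|g_{t,3}|=|z_{t,3}|,$$
so index $1$ is dropped after all.

At the first primary change, index $1$ therefore leaves the primary support, and the first entry of $D_c^{(t+1)}$ is zero. The first entries of $D_c^{(t)}$ and $W_c^{(t+1)}$ are at least $2-O(\theta)$. Finally, $\rho_t\ge1/(2\theta)$ because $t\ge1$. ∎

**Sharpness of the order $1/\rho_t^2$.** Take the same data with $\rho_t=2^t\rho_0$ and $\rho_0$ large. By Lemmas 1 and 2(a), the primary support remains $S=\{1,2\}$ and $\bar D=(3,2,0)+O(1/\rho_0)$. Hence
$$\bar g=\nabla f(\bar D)=(4,-4,-33)+O(1/\rho_0).$$
By (2), $w_{t+1}-w_t=-\eta_t(g_t)_S+O(\eta_t^2)$. Equation (4) then gives
$$\rho_t^2\,(w_{t+1}-d_{t+1})_3\ \longrightarrow\ (H\bar g_S)_3=-32+O(1/\rho_0)\ne0.$$
So the primary feasibility residual has order exactly $1/\rho_t^2$ on this instance.
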